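\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[page]{appendix}
\usepackage{enumitem}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Queues with inspection cost: When does a larger reward help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrivals to a queue may join blindly, balk blindly, or pay to see the queue length before deciding. For the M/M/1 queue with load below one and linear waiting costs, Clarkson, Avrachenkov and Altman proved that a larger service reward improves equilibrium social welfare provided that Naor's threshold does not move. They asked whether welfare always drops when it does move. We prove their theorem for the GI/M/$s$ queue, with any interarrival distribution, any load and convex waiting costs of polynomial growth; should there be several equilibria, welfare refers to the best. If the interarrival distribution function is log-concave, as it is for Poisson arrivals, we show that the equilibrium is unique and that welfare drops at every threshold at which it is positive and some customers inspect. Examples show that neither convexity nor log-concavity can be omitted. Finally, for the M/M/$s$ queue with linear costs, we determine exactly which increases in the reward are harmless at every inspection cost. At loads up to one, these include every increase of at least half the cost of one place in the queue, and the constant one half is best possible.
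\end{abstract}

\section{Introduction and Model}\label{sec:intro}
Many services let their customers look up the length of the queue, but doing so takes time or money. A provider who wants to leave customers better off can then invest in two ways: make the information cheaper, or make the service more valuable. The second option has a side effect, because a more valuable service attracts a longer queue. This paper studies when the side effect outweighs the benefit.

In the M/M/1 model of Naor \cite{Naor}, a customer who joins receives a reward $R$ and pays $c_w$ per unit of time in the system. Customers see the queue, and join when its length is below a threshold $n_e$. Hassin and Roet-Green \cite{HRG} attach a cost $C_I>0$ to seeing the queue, so that an arrival can inspect, join blindly or balk blindly. They prove that this game has a unique symmetric equilibrium.

Our starting point is the work of Clarkson, Avrachenkov and Altman \cite{CAA} on social welfare, the expected utility of an arrival at equilibrium. For the M/M/1 queue with load below one, their Theorem 12 shows that welfare increases with $R$ for as long as $n_e$ is unchanged. They also show that, when some customers inspect and none balks blindly, a marginal cut in $C_I$ is worth more than a marginal rise in $R$. They observe numerically that welfare falls when $n_e$ increases, and leave open whether it always does. They also propose the study of non-Markovian models.

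We work with the following model. Interarrival times are independent copies of a random variable $A>0$ with distribution function $F$ and finite mean $1/\lambda$. There are $s$ exponential servers of rate $\mu$, service is in order of arrival, and the load $\rho\equiv\lambda/(s\mu)$ may take any positive value. A customer who joins when $q$ others are present receives $R$ and has expected waiting cost $c_q$. Unless stated otherwise, we assume that $R>c_0$ and that
\begin{equation}\label{eqn:costs}
\begin{gathered}
(c_q)\text{ is non-decreasing, convex and unbounded,}\\
\text{has at most polynomial growth, and satisfies } c_0=\cdots=c_{s-1}.
\end{gathered}
\end{equation}
This holds whenever the cost is a strictly increasing convex function, of polynomial growth, of the time in the system. By \emph{linear costs} we mean the usual case
\[
c_q=\frac{c_w}{\mu}+\Delta\,(q-s+1)^+,\qquad \Delta\equiv\frac{c_w}{s\mu},
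\]
in which $\Delta$ is the cost of one place in the queue. As in \cite{CAA}, an inspector joins only if joining is strictly profitable, that is, when $q<n_e\equiv\min\{q:c_q\ge R\}$. Hence $n_e\ge s$, and $n_e=n$ exactly when $R$ lies in $(c_{n-1},c_n]$, which we call \emph{band} $n$.

We say that $F$ is \emph{log-concave} if $\log F$ is concave on the set where $F>0$. This is much weaker than log-concavity of a density. It holds for deterministic interarrival times, for all log-concave densities and all decreasing densities, and for the gamma, Weibull, lognormal and Pareto families; see \cite{BB}.

Our results are as follows. In all of them, welfare is that of the best equilibrium; we show that any other equilibrium has welfare zero.
\begin{enumerate}
\item For every $F$, $s$ and $\rho$, and all costs satisfying \eqref{eqn:costs}, welfare is non-decreasing in $R$ on each band, and strictly increasing where positive (Theorem \ref{thm:band}). This contains Theorem 12 of \cite{CAA}. With linear costs, the same conclusion holds for an increase of exactly $\Delta$, although it changes $n_e$ (Theorem \ref{thm:shift}).
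\item If $F$ is log-concave, the equilibrium is unique (Proposition \ref{prop:eq}), and welfare drops at a threshold if and only if it is positive there and some customers inspect (Theorem \ref{thm:drop}). This answers the question of \cite{CAA}. Without log-concavity, welfare can jump upwards (Example \ref{ex:up}).
\item For Poisson arrivals and linear costs, an increase in $R$ is harmless for every $C_I$ if and only if it is harmless in the observable queue (Theorem \ref{thm:poisson}). If $\rho\le1$, every increase of at least $\Delta/2$ is harmless, and no smaller constant will do. If $\rho>1$, arbitrarily large increases can be harmful (Corollary \ref{cor:half}).
\end{enumerate}

The proof in \cite{CAA} differentiates an explicit formula for the equilibrium, which is not available for renewal arrivals. We replace it with an inequality that limits how quickly blind joiners can make short queues rarer (Proposition \ref{prop:key}). The drop at a threshold and the uniqueness of the equilibrium both follow from a second inequality, which compares frequent short excursions above the threshold with rare long ones (Proposition \ref{prop:trade}).

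We mention some further related work. The unobservable queue is due to \cite{EH}, and the books \cite{Hassin,HH} survey strategic queueing. Yechiali \cite{Y71,Y72} studies joining rules for observable GI/M/1 and GI/M/$s$ queues. Naceur and Hayel \cite{NH} solve the M/M/1 inspection game without blind balking, a game which we also use in Section \ref{sec:eq}. A larger reward is also known to be capable of harming customers in observable feedback queues \cite{FTW}; see \cite{TW} for related effects under discounting. Three of our tools are classical: the embedded chain of the GI/M/$s$ queue and its geometric tail \cite{Kendall}, the use of relative values to differentiate a stationary mean \cite{Schweitzer}, and the composition argument of total positivity \cite{Karlin}.

Section \ref{sec:utility} sets up the utility functions and Section \ref{sec:props} gives the properties of them that we need. Section \ref{sec:eq} describes the equilibria, Section \ref{sec:SW} contains the results on social welfare, and Section \ref{sec:conc} lists open problems. The longer proofs are in the appendices.

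\section{Utility Functions}\label{sec:utility}
A strategy consists of the probabilities $P_I$, $P_J$ and $P_B$ of inspecting, joining blindly and balking blindly. If $\rho P_J\ge1$, the queue has no steady state and blind joining is infinitely costly, so we only consider strategies with $\rho P_J<1$. Let $Q$ be the number of customers that an arrival finds in steady state, and put
\[
G\equiv E[(R-c_Q)^+],\qquad L\equiv E[(c_Q-R)^+].
\]
Thus $G$ is the expected gain from joining short queues and $L$ is the expected loss from joining long ones. Balking has utility $0$, while inspecting and joining blindly have utilities
\begin{equation}\label{eqn:U}
U_I=G-C_I,\qquad U_J=G-L.
\end{equation}

It is convenient to allow more general behaviour. Under a \emph{joining rule} $(p_q)$, an arrival who finds $q$ customers joins with probability $p_q$. All our rules have a \emph{tail $p$ from level $n$} for some $n\ge s$ and $p<1/\rho$, meaning that $p_q=p$ for $q\ge n$. A strategy gives the rule with $p_q=P_I+P_J$ for $q<n_e$ and tail $P_J$ from level $n_e$.

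Write
\[
b_k\equiv E\left[e^{-s\mu A}\frac{(s\mu A)^k}{k!}\right],\qquad
\beta(\sigma)\equiv\sum_{k\ge0}b_k\sigma^k=E\left[e^{-s\mu(1-\sigma)A}\right],
\]
and consider the equation
\begin{equation}\label{eqn:sigma}
\sigma=\bigl(p+(1-p)\sigma\bigr)\beta(\sigma).
\end{equation}
Its right-hand side is a strictly convex probability generating function with mean $1-p+1/\rho>1$, and is strictly increasing in $p$ for $\sigma<1$. So \eqref{eqn:sigma} has a unique root $\sigma\in[0,1)$, which is continuous and strictly increasing in $p$. The root is $0$ at $p=0$ and, if $\rho\ge1$, tends to $1$ as $p\uparrow1/\rho$. We describe the tail by
\[
z\equiv\frac1{1-\sigma}
\]
in place of $p$. If $\rho<1$, then $z$ ranges over an interval $[1,\bar z]$, where $\bar z$ corresponds to $p=1$. If $\rho\ge1$, it ranges over $[1,\infty)$. Throughout, $J$ denotes a random variable with $P(J=j)=(1-\sigma)\sigma^j$ for $j\ge0$, and $\beta$ stands for $\beta(\sigma)$.

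Let $Y$ be the number of customers present just after an arrival has made their decision, and write $\pi_q\equiv P(Q=q)$ and $t\equiv P(Q\ge n)$. In the \emph{restarted system}, whenever $Y\ge n$, the number of customers is at once replaced by an independent copy of $n+J$.

\begin{lemma}\label{lem:restart}
Under a rule with tail $p$ from level $n$, the steady-state laws of $Q$ and $Y$ exist, are unique, and equal those of the restarted system. For $j\ge0$,
\begin{equation}\label{eqn:tail}
P(Q=n+j)=t\,P(J=j),\qquad P(Y=n+j)=\frac t\beta\,P(J=j).
\end{equation}
Each $\pi_q$ is continuously differentiable in $(p_0,\ldots,p_{n-1},z)$.
\end{lemma}
\begin{proof}
From any state, the next arrival may find the system empty, so each system has at most one stationary law. In the restarted system, merging the values $Y\ge n$ gives a finite Markov chain with one closed class and smooth transition probabilities. Its stationary law therefore exists and is smooth.

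Under this law, $P(Y=n+j)=rP(J=j)$ for some $r$. Since $n\ge s$,
\[
\pi_{n+j}=\sum_{k\ge0}P(Y=n+j+k)\,b_k=\beta rP(J=j),
\]
which gives \eqref{eqn:tail}. The two systems behave identically between arrivals, so it remains to check the equations $P(Y=q)=(1-p_q)\pi_q+p_{q-1}\pi_{q-1}$ of the original system, where $\pi_{-1}=0$. For $q<n$ they are shared with the restarted system. For $q>n$ they follow from \eqref{eqn:sigma} and \eqref{eqn:tail}. The equation for $q=n$ then holds because both sides sum to $1$ over $q$.
\end{proof}

Write $\Delta_q\equiv c_q-c_{q-1}$. For $c_{n-1}\le R\le c_n$, Lemma \ref{lem:restart} and summation by parts give
\begin{align}
G&=\sum_{j=0}^{n-2}\Delta_{j+1}P(Q\le j)+(R-c_{n-1})P(Q\le n-1),\label{eqn:G}\\
L&=t\,\ell(z),\qquad\text{where }\ell(z)\equiv E[c_{n+J}]-R\ge0.\label{eqn:L}
\end{align}

We shall need two identities for the geometric distribution. Let $X=J+J'$, where $J'$ is an independent copy of $J$. For any $f$ of at most polynomial growth,
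\begin{align}
\frac{d}{dz}E[f(J)]&=E[f(X+1)-f(X)],\label{eqn:geo1}\\
E[f(X)]-E[f(J)]&=(z-1)\,E[f(X+1)-f(X)].\label{eqn:geo2}
\end{align}
To see this, expand $f$ in its increments and note that $P(X=i)=(i+1)(1-\sigma)^2\sigma^i$ equals $\frac{d}{dz}P(J>i)$, while $P(J\le i<X)=(i+1)(1-\sigma)\sigma^{i+1}=(z-1)P(X=i)$.

By \eqref{eqn:geo1} and convexity,
\begin{equation}\label{eqn:ellprime}
\ell'(z)=E[\Delta_{n+X+1}]\ge\Delta_n.
\end{equation}
Also $E[c_{n+J}]-c_{n-1}=\sum_k\sigma^k\Delta_{n+k}=zE[\Delta_{n+J}]$, so that
\begin{equation}\label{eqn:ellratio}
\frac{\ell(z)}z=E[\Delta_{n+J}]-\frac{R-c_{n-1}}z\quad\text{is non-decreasing in }z.
\end{equation}

\section{Properties of Utility Functions}\label{sec:props}
In \cite{CAA}, the utilities are compared through likelihood ratios of explicit stationary probabilities. We use a coupling instead. Between arrivals, let two systems holding $q$ and $q+1$ customers lose a customer together at rate $\min(q,s)\mu$. If $q<s$, the larger also loses a customer alone at rate $\mu$, after which the two coincide. Let $K(i,j)$ be the probability that this \emph{coupled pair} goes from $(i,i+1)$ to $(j,j+1)$ in one interarrival time. Then $K(i,j)>0$ for $0\le j\le i$, and $\sum_jK(i,j)<1$.

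Given two rules, we mark quantities belonging to the second with a tilde, and write
\[
\delta_j\equiv P(\tilde Q>j)-P(Q>j),\qquad \varepsilon_j\equiv P(\tilde Y>j)-P(Y>j).
\]

\begin{lemma}\label{lem:compare}
Let $k\in\{1,2,\ldots,\infty\}$. Suppose that, on the range $j<k$, the sequence $p_j$ is non-increasing, $p_j\le\tilde p_j$, and $y_j\equiv\sum_{i\ge k}\varepsilon_iK(i,j)\ge0$ (where $y_j=0$ if $k=\infty$). Then
\[
\delta_j\ge y_j+\sum_{i<k}(\tilde p_i-p_i)\tilde\pi_iK(i,j)\qquad\text{for all }j<k.
\]
\end{lemma}
\begin{proof}
We have $P(Y>j)=P(Q>j)+p_j\pi_j$. Further, $K(i,j)$ is the amount by which the probability that the next arrival finds more than $j$ customers grows when $Y$ changes from $i$ to $i+1$. With $\delta_{-1}=0$, it follows that
\begin{equation}\label{eqn:rec}
\varepsilon_j=(1-p_j)\delta_j+p_j\delta_{j-1}+(\tilde p_j-p_j)\tilde\pi_j,\qquad
\delta_j=\sum_{i\ge0}\varepsilon_iK(i,j).
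\end{equation}
Let $N_\delta$ and $N_\varepsilon$ be the sums over $j<k$ of the negative parts of $\delta_j$ and $\varepsilon_j$. Both are finite by \eqref{eqn:tail}. As $p_j$ is non-increasing, the first equation gives $N_\varepsilon\le N_\delta$. As $y_j\ge0$ and every row sum of $K$ is below $1$, the second gives $N_\delta\le N_\varepsilon$, strictly unless $N_\varepsilon=0$. Both sums therefore vanish. Hence $\varepsilon_i\ge(\tilde p_i-p_i)\tilde\pi_i$ for $i<k$, and the second equation gives the result.
\end{proof}

The case $k=\infty$ extends the monotonicity properties in Section 3 of \cite{CAA}.

\begin{corollary}\label{cor:mono}
Suppose that a strategy is changed so that neither $P_I+P_J$ nor $P_J$ decreases, and at least one increases. Then $Q$ increases stochastically, $G$ strictly decreases and $L$ does not decrease. If $P_J$ increases, then $L$ strictly increases.
\end{corollary}
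\begin{proof}
Lemma \ref{lem:compare} gives $\delta_j\ge0$ for all $j$. If $P_I+P_J$ increases, then $\tilde\pi_{n_e-1}>0$, so $\delta_{n_e-1}>0$. If $P_J$ increases, then every $\tilde\pi_i$ is positive, and so is every $\delta_j$. The claims follow from \eqref{eqn:G} and the definition of $L$.
\end{proof}

For the study of welfare we also need to know how fast $G$ decreases. The next result, proved in Appendix \ref{app:key}, gives a bound that holds for every $F$, $s$ and $\rho$.

\begin{proposition}\label{prop:key}
Consider the rules with $p_q=1$ for $q<n$ and a tail from level $n$. For every $z$,
\[
-\frac{d}{dz}E[(n-Q)^+]<P(Q<n).
\]
\end{proposition}

Finally, we compare rules that are not ordered. Note that $tz=E[(Q-n+1)^+]$. Suppose that one rule has a lighter tail than another, and yet $tz$ is at least as large. It must then reach level $n$ more often. When $F$ is log-concave, the same is true of every lower positive level. The proof is in Appendix \ref{app:trade}.

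\begin{proposition}\label{prop:trade}
Let $F$ be log-concave. Take two rules with tails from the same level $n$, such that $p_0=\cdots=p_{n-2}\le\tilde p_0=\cdots=\tilde p_{n-2}$ if $n\ge2$. If $\tilde z<z$ and $\tilde t\tilde z\ge tz>0$, then
\[
P(\tilde Q\le j)<P(Q\le j)\qquad\text{for }j=0,\ldots,n-1.
\]
\end{proposition}

\section{Equilibrium Structure as $R$ and $C_I$ Vary}\label{sec:eq}
An \emph{equilibrium} is a strategy that is a best response to itself. Its utility is that of any action it uses, and so is zero if $P_B>0$. We therefore begin with strategies having $P_B=0$.

Fix a band $n$. These strategies are parametrised by $z$, and we write $t(z)$, $G(z)$ and $L(z)$. Here $0<t(z)<1$, and $t'(z)\ge0$ by Corollary \ref{cor:mono}. By \eqref{eqn:L} and \eqref{eqn:ellprime},
\begin{equation}\label{eqn:Lprime}
L'(z)\ge\Delta_n\,t(z)>0.
\end{equation}
In particular, $L$ is unbounded if $\rho\ge1$. Define $z^*$ by
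\[
\begin{cases}
z^*=1&\text{if }L(1)\ge C_I,\\
z^*=\bar z&\text{if }\rho<1\text{ and }L(\bar z)\le C_I,\\
L(z^*)=C_I&\text{otherwise,}
\end{cases}
\]
and call the corresponding strategy the \emph{candidate}. In the three cases, respectively, all, none and some of the customers inspect. By \eqref{eqn:U}, the candidate is the only equilibrium of the game in which blind balking is forbidden. Its utility is
\begin{equation}\label{eqn:V}
V(R,C_I)\equiv G(z^*)-\min\{C_I,L(z^*)\}.
\end{equation}
With the threshold held at $n$, these definitions make sense on the closed interval $c_{n-1}\le R\le c_n$. By \eqref{eqn:L} and \eqref{eqn:Lprime}, $z^*$ is continuous there and non-decreasing in both $R$ and $C_I$. Hence $V$ is continuous there too.

\begin{proposition}\label{prop:eq}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item An equilibrium exists.
\item The candidate is an equilibrium if and only if $V\ge0$. Any other equilibrium has utility zero.
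\item If $F$ is log-concave, the equilibrium is unique.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The utilities are continuous by Lemma \ref{lem:restart}, so for $\rho<1$ Kakutani's fixed point theorem applies. Let $\rho\ge1$. As $P_J\uparrow1/\rho$ with $P_I=0$, the probability $t$ is positive and non-decreasing, $\ell\to\infty$ and $G\le R-c_0$. By Corollary \ref{cor:mono}, there is thus a $\bar p\in(0,1/\rho)$ such that $U_J<0$ whenever $P_J=\bar p$. Apply Kakutani's theorem to the game restricted to $P_J\le\bar p$. The fixed point has $P_J<\bar p$, since otherwise balking would beat blind joining. A customer's utility is linear in their own strategy, so the fixed point is also an unrestricted best response.

(ii) The candidate is an equilibrium exactly when balking is no improvement on it. Any other equilibrium has $P_B>0$.

(iii) Write $a=P_I+P_J$ and $p=P_J$, and suppose that $(a,p)$ and $(\tilde a,\tilde p)$ are distinct equilibria. After relabelling, there are three cases.

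If $a<\tilde a$ and $p\le\tilde p$, then $a<1$ and $\tilde a>0$. Hence $\max\{U_I,U_J\}\le0\le\max\{\tilde U_I,\tilde U_J\}$, contrary to Corollary \ref{cor:mono}.

If $a=\tilde a$ and $p<\tilde p$, the first equilibrium has inspectors and the second has blind joiners. Hence $L\ge C_I\ge\tilde L$, again contrary to Corollary \ref{cor:mono}.

If $a<\tilde a$ and $p>\tilde p$, the first has both balkers and blind joiners, so $L=G\le C_I$. The second has inspectors, so $\tilde G\ge C_I$ and $\tilde L\ge C_I$. From $\tilde z<z$, $\tilde L\ge L$ and \eqref{eqn:ellratio}, we obtain $\tilde t\tilde z\ge tz>0$. Proposition \ref{prop:trade} and \eqref{eqn:G} now give $\tilde G<G$, a contradiction.
\end{proof}

Part (iii) extends the uniqueness theorem of \cite{HRG} beyond the M/M/1 queue.

\section{Social Welfare as $R$ and $C_I$ Vary}\label{sec:SW}
We define the \emph{social welfare} $W(R,C_I)$ as the largest utility of an equilibrium. When the equilibrium is unique, this is the definition in \cite{CAA}. By Proposition \ref{prop:eq},
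\[
W=\max\{V,0\}.
\]
So a change that strictly increases $V$ also strictly increases $W$, unless $W$ is zero both before and after the change.

\subsection{Increasing $R$ without Increasing $n_e$}

\begin{theorem}\label{thm:band}
For any $F$, $s$ and $\rho$, any costs satisfying \eqref{eqn:costs} and any $C_I>0$, the function $V$ is continuous and strictly increasing in $R$ on each band. Hence an increase in $R$ that leaves $n_e$ unchanged strictly increases social welfare, unless welfare stays at zero. Inside each of the three regions of a band, with $t=t(z^*)$, the rates of change are as in Table \ref{tab:rates}.
\end{theorem}

\begin{table}[h]
\caption{Marginal effects of increasing $R$ and of decreasing $C_I$.}\label{tab:rates}
\centering
\begin{tabular}{|l|c|c|}
\hline
Candidate & $\partial V/\partial R$ & $-\partial V/\partial C_I$\\
\hline
All customers inspect & $1-t$ & $1$\\
Some customers inspect & in $(0,1-t]$ & in $[1,1/t)$\\
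No customers inspect & $1$ & $0$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
For fixed $z$ we have $\partial G/\partial R=1-t$ and $\partial L/\partial R=-t$. This gives the first and last rows, in which $z^*$ is constant. In the middle row, $L(z^*)=C_I$ and $V=G(z^*)-C_I$, so implicit differentiation gives
\begin{equation}\label{eqn:rates}
\frac{\partial V}{\partial R}=1-t+t\,\frac{G'(z^*)}{L'(z^*)},\qquad
-\frac{\partial V}{\partial C_I}=1-\frac{G'(z^*)}{L'(z^*)}.
\end{equation}
By convexity, every coefficient in \eqref{eqn:G} lies in $[0,\Delta_n]$. Each $P(Q\le j)$ is non-increasing in $z$, and their sum over $j<n$ is $E[(n-Q)^+]$. Proposition \ref{prop:key} therefore gives $0\le-G'<\Delta_n(1-t)$. Combining this with \eqref{eqn:Lprime}, we obtain
\[
0\le-\frac{G'}{L'}<\frac{1-t}{t},
\]
and the middle row follows from \eqref{eqn:rates}. Since $z^*$ is monotone in $R$, the band splits into at most three intervals, one for each row. The continuous function $V$ has a positive derivative inside each of them, which completes the proof.
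\end{proof}

Convexity cannot be omitted, even for the M/M/1 queue. In the next example, customers pay a fixed penalty if they have to wait at all.

\begin{example}\label{ex:convex}
Take the M/M/1 queue with $\rho=1/2$ and $C_I=1/10$, and let $c_0=0$ and $c_q=20+q$ for $q\ge1$. Let $R=21+\theta$ with $0<\theta\le1$, so that $n_e=2$. Nobody balks blindly at equilibrium, since $E[c_Q]=11$ even if everybody joins. The probabilities $\pi_0$, $\pi_1$ and $t$ are in the ratio $4:2:z$, where $1\le z\le2$, so
\[
G=\frac{84+6\theta}{z+6},\qquad L=\frac{z(z-\theta)}{z+6}.
\]
For $\theta=3/10$ we find $z^*=1$ and $G=85.8/7>12$. For $\theta=1$ we find $z^*=3/2$ and $G=12$. Welfare is $G-C_I$ in both cases, so it falls although $n_e$ does not change.
\end{example}

\subsection{Increasing $R$ to Increase $n_e$}
We turn to the question left open in \cite{CAA}. Write $V(R+,C_I)$ and $W(R+,C_I)$ for limits from the right in $R$. By Theorem \ref{thm:band}, both functions are continuous from the left.

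\begin{theorem}\label{thm:drop}
Let $F$ be log-concave, let the costs satisfy \eqref{eqn:costs}, and let $R=c_n>c_0$. If the candidate at $R$ has $P_I>0$, then $V(R+,C_I)<V(R,C_I)$; otherwise the two are equal. Consequently,
\[
W(R+,C_I)<W(R,C_I)
\]
if the equilibrium at $R$ has positive welfare and $P_I>0$, and in all other cases $W$ is continuous at $R$.
\end{theorem}
\begin{proof}
Keep $R=c_n$ fixed. The value $V(R,C_I)$ is given by \eqref{eqn:V} with threshold $n$. The value $V(R+,C_I)$ is given by \eqref{eqn:V} with threshold $n+1$, for which we use tildes. When $P_J=1$, the threshold has no effect on the queue. So if the candidate at $R$ has $P_I=0$, then $\tilde L(\bar z)=L(\bar z)\le C_I$, and the two values agree.

Suppose that it has $P_I>0$. Since $R=c_n$, we have $L(1)=0$, so $z^*>1$ and $L(z^*)=C_I$. Raising the threshold at fixed $z^*$ raises $p_n$ from $P_J<1$ to $1$. By Lemma \ref{lem:compare} with $k=\infty$, this lowers no tail probability and strictly raises $P(Q>n)$. Hence $\tilde L(z^*)>C_I$, which implies
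\[
\tilde z^*<z^*\qquad\text{and}\qquad\tilde L(\tilde z^*)\ge C_I=L(z^*).
\]

Now regard both candidates as rules with tails from level $n+1$. Both have $p_0=\cdots=p_{n-1}=1$. Applying \eqref{eqn:L} and \eqref{eqn:ellratio} at level $n+1$, we obtain
\[
P(\tilde Q\ge n+1)\,\tilde z^*\ge P(Q\ge n+1)\,z^*>0.
\]
By Proposition \ref{prop:trade}, $P(\tilde Q\le j)<P(Q\le j)$ for all $j\le n$, so $\tilde G(\tilde z^*)<G(z^*)$. The minimum in \eqref{eqn:V} equals $C_I$ for both candidates, and therefore $V$ drops. The statement about $W$ follows from Proposition \ref{prop:eq}.
\end{proof}

The proof shows why the drop occurs. When the threshold rises, some blind joiners turn into inspectors, as Lemma 13 of \cite{CAA} shows for the M/M/1 queue. But inspecting must still pay, so the expected loss $L$ cannot fall. A lighter tail can sustain this loss only if the threshold is reached more often, and then short queues become rarer.

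The last step is where log-concavity is used, and it can fail for other renewal processes. If customers come in bursts separated by long, fixed gaps, then only a very long queue survives a gap, and a lighter tail may be what matters most.

\begin{example}\label{ex:up}
Let $s=\mu=1$, $c_q=q+1$ and $R=2$. Let $A$ equal $\alpha$ or $8$, each with probability $1/2$, and take $C_I=\beta/3$, where $\beta=\beta(1/4)$. As $\alpha\downarrow0$,
\[
b_0\to\tfrac12(1+e^{-8}),\qquad b_1\to4e^{-8},\qquad\beta\to\tfrac12(1+e^{-6})=0.5012\ldots.
\]
Take $\alpha>0$ small. With threshold $1$ we always have $Y\ge1$, so $t=\beta(\sigma)$ and $L=(z-1)\beta(\sigma)$. The candidate therefore has $\sigma=1/4$, which corresponds to $P_J=(1-\beta)/(3\beta)<1$. Its utility is $1-\beta-C_I>0$.

With threshold $2$ and all customers inspecting, $r=P(Q\ge1)$ satisfies $r=r(b_0+b_1)+(1-r)b_0$. Hence $r=b_0/(1-b_1)$, which tends to $0.5008\ldots$ as $\alpha\downarrow0$. The loss is $rb_0>1/4>C_I$, so this strategy is the candidate, and its utility is $1-r-C_I$. Since $r<\beta$, welfare jumps \emph{upwards} at $R=2$.
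\end{example}

With linear costs, whatever happens at a threshold, the net effect of moving through a whole band is favourable. The proof of the following result is in Appendix \ref{app:shift}.

\begin{theorem}\label{thm:shift}
For any $F$, $s$, $\rho$ and $C_I>0$, and linear costs,
\[
V(R+\Delta,C_I)-V(R,C_I)\ge\Delta\,P(\tilde Q<s)>0,
\]
where $\tilde Q$ is the queue length under the candidate at $R+\Delta$.
\end{theorem}

Write $R=c_{n_e-1}+\theta\Delta$ with $0<\theta\le1$. For linear costs, Theorems \ref{thm:band} and \ref{thm:shift} together show that an increase in $R$ can lower welfare only if it lowers $\theta$.

\subsection{Poisson Arrivals: Which Increases Are Harmless?}\label{sec:poisson}
A provider may not know what inspection costs its customers. It is then natural to ask which increases in $R$ are harmless for every $C_I$. For the M/M/$s$ queue with linear costs we can answer this completely. Let $W_0(R)\equiv G(1)$ be the expected utility of an arrival in the observable queue, in which everybody inspects for free.

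\begin{theorem}\label{thm:poisson}
Suppose that arrivals are Poisson and costs are linear, and let $c_0<R<\tilde R$. Then
\[
W(\tilde R,C_I)\ge W(R,C_I)\text{ for all }C_I>0\quad\Longleftrightarrow\quad W_0(\tilde R)\ge W_0(R).
\]
If $W_0(\tilde R)>W_0(R)$, then $V(\tilde R,C_I)>V(R,C_I)$ for all $C_I>0$.
\end{theorem}

The function $W_0$ is explicit and piecewise linear, so the criterion yields sharp constants. For $n\ge s$, put
\[
S_n\equiv\sum_{i=1}^{n}\ \prod_{q=n-i+1}^{n}\frac{\min(q,s)\mu}{\lambda},\qquad
D_n\equiv\frac{(1+S_n)\,W_0(c_n)}{S_n(1+S_{n+1})}.
\]

\begin{corollary}\label{cor:half}
Suppose that arrivals are Poisson and costs are linear.
\begin{enumerate}[label=(\roman*)]
\item Every increase in $R$ of at least $D_n$, from band $n$ to band $n+1$, strictly increases $V$. For each $0<d<D_n$, some increase of size $d$ between these bands lowers welfare for some $C_I$.
\item If $\rho\le1$, every increase in $R$ of at least $\Delta/2$ strictly increases welfare, unless welfare stays at zero. No constant smaller than $1/2$ works for all $\rho<1$, even when $s=1$.
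\item If $\rho>1$, there are arbitrarily large increases in $R$ that lower welfare for some $C_I$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix \ref{app:poisson}. In the setting of \cite{CAA}, part (ii) removes the restriction on $n_e$ from their theorem for every increase of at least $c_w/(2\mu)$.

\subsection{Summary and Social Welfare Sensitivity}
Table \ref{tab:rates} shows that the marginal comparison made in \cite{CAA} holds throughout our model. Within a band, and where welfare is positive, cutting $C_I$ is the better investment if anybody inspects, and raising $R$ is better if nobody does. When $F$ is log-concave, the first conclusion extends to investments that are not small, however many thresholds they cross.

\begin{corollary}\label{cor:dominate}
Let $F$ be log-concave, let the costs satisfy \eqref{eqn:costs}, and suppose that the equilibrium at $(R,C_I)$ has $P_B=0$ and $P_I>0$. Then, for every $0<x<C_I$,
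\[
W(R,C_I-x)\ge W(R,C_I)+x>W(R+x,C_I).
\]
\end{corollary}
\begin{proof}
Here $W(R,C_I)=G(z^*)-C_I\ge0$. Cutting $C_I$ does not raise $z^*$, and so does not lower $G(z^*)$. This gives the first inequality. As a function of $R$, $V$ has slope at most $1$ by Theorem \ref{thm:band} and no upward jumps by Theorem \ref{thm:drop}. The candidate has $P_I>0$ exactly when $\rho\ge1$ or $L(\bar z)>C_I$, and $L(\bar z)$ is continuous in $R$ across bands. So the slope is strictly below $1$ just to the right of $R$, which gives the second inequality.
\end{proof}

\section{Conclusion and Future Research}\label{sec:conc}
The two effects of the reward described in \cite{CAA} rest on different assumptions. The rise in welfare between thresholds holds for all renewal arrivals, but can fail without convex costs. The drop at a threshold holds when $F$ is log-concave, but can be reversed by bursty arrivals. For Poisson arrivals and linear costs, the observable queue decides whether a given increase in the reward can do harm.

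We do not know whether the equilibrium is unique when $F$ is not log-concave; Proposition \ref{prop:eq} shows only that at most one equilibrium has positive welfare. Nor do we know whether Theorem \ref{thm:poisson} extends beyond Poisson arrivals. General service times, which are also proposed in \cite{CAA}, lie outside our method. In that case the queue length carries information about the residual service time, so an inspector's best decision depends on the strategies of the others \cite{Kerner}.

\clearpage
\begin{appendices}
\section{Proofs for Section \ref{sec:props}}
\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}
\begin{proof}
Write $\Gamma(z)=E[(n-Q)^+]$. We work in the restarted system of Lemma \ref{lem:restart}. Since $p_q=1$ for $q<n$, it restarts precisely at those arrivals who find at least $n-1$ customers.

For $i\ge n-1$, a \emph{run from $i$} starts just after an arrival with $i$ customers present. It consists of the subsequent arrivals up to and including the first who finds at least $n-1$ customers; all the earlier ones join. Let $Q_1,\ldots,Q_\tau$ be the numbers they find, and put
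\[
N(i)=E_i[\tau],\qquad B(i)=E_i\sum_{k=1}^\tau\mathbf 1\{Q_k<n\},\qquad\Phi(i)=E_i\sum_{k=1}^\tau(n-Q_k)^+.
\]
These functions do not depend on $z$. They are bounded, because $n$ consecutive interarrival times without a departure end a run, and this has probability at least $b_0^n$ from any state. By the renewal-reward theorem,
\begin{equation}\label{eqn:ratio}
\Gamma(z)=\frac{E[\Phi(n+J)]}{E[N(n+J)]},\qquad P(Q<n)=\frac{E[B(n+J)]}{E[N(n+J)]}.
\end{equation}
Put $h(i)=\Phi(i)-\Gamma(z)N(i)$. The quotient rule and \eqref{eqn:geo1} give
\begin{equation}\label{eqn:Gammaprime}
-\Gamma'(z)=\frac{E[h(n+X)-h(n+X+1)]}{E[N(n+J)]}.
\end{equation}
No arrival in a run from $n-1$ finds more than $n-1$ customers, so we may write $m=N(n-1)=B(n-1)$. Define
\[
u(z)=\frac{h(n-1)}m=\frac{\Phi(n-1)}m-\Gamma(z),
\]
and note that $u'=-\Gamma'$.

\emph{Step 1: a bound on the increments of $h$.} Couple a lower run from $i\ge n-1$ with an upper run from $i+1$, using common arrivals and the coupled pair of Section \ref{sec:props}. Until the upper run ends, the upper system holds either the same number of customers as the lower or one more. The two runs end together, unless the last arrival of the upper run finds $n-1$ customers in the upper system and $n-2$ in the lower. Let $\omega_i$ be the probability of this event. When it occurs, the lower run continues as a fresh run from $n-1$.

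It follows that $B(i)-\omega_im$ is the expected number of arrivals during the upper run who find fewer than $n$ customers in the lower system. These include all who find fewer than $n$ in the upper system, so
\begin{equation}\label{eqn:omega}
\omega_im\le B(i)-B(i+1).
\end{equation}
Let $e_i$ be the expected number of these arrivals who also find the two systems unequal. They are exactly the arrivals at which the terms $(n-Q_k)^+$ of the two runs differ, and the difference is $1$. Hence
\[
h(i)-h(i+1)=e_i+\omega_ih(n-1).
\]
With positive probability, both systems empty before the first arrival. Therefore $e_i<B(i)-\omega_im$, and
\begin{equation}\label{eqn:hinc}
h(i)-h(i+1)<B(i)+\omega_im\,(u(z)-1).
\end{equation}

\emph{Step 2: the proposition holds at any $z$ with $u(z)\le z$.} For such $z$, \eqref{eqn:omega} and \eqref{eqn:hinc} give
\[
h(i)-h(i+1)<B(i)+(z-1)\bigl(B(i)-B(i+1)\bigr).
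\]
Put $i=n+X$ and take expectations. By \eqref{eqn:geo2}, the right-hand side has mean $E[B(n+J)]$. Then \eqref{eqn:ratio} and \eqref{eqn:Gammaprime} give $-\Gamma'(z)<P(Q<n)$. In particular, $u'(z)<1$.

\emph{Step 3: $u(z)<z$ for every $z$.} At $z=1$ we have $J=0$, so $h(n)=0$ by \eqref{eqn:ratio}. Inequality \eqref{eqn:hinc} with $i=n-1$ then reads $(1-\omega_{n-1})(u(1)-1)<0$, so $u(1)<1$. If the claim failed, there would be a smallest $z_0>1$ with $u(z_0)=z_0$. By Step 2, $u'<1$ on $[1,z_0]$. This gives $u(z_0)<u(1)+z_0-1<z_0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:trade}}\label{app:trade}
\begin{proof}
The hypotheses give $\tilde t>t$, which is the claim for $j=n-1$. Let $n\ge2$ and $j\le n-2$. By \eqref{eqn:tail}, $P(Y>n-1+k)=(tz/\beta)P(J=k)$ for $k\ge0$. Hence
\[
\sum_{i\ge n-1}P(Y>i)K(i,j)=tz\,\eta_j(z),\qquad\text{where }\eta_j(z)\equiv\frac{E[K(n-1+J,j)]}{\beta}>0.
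\]
We shall show that $\eta_j$ is strictly decreasing. Then Lemma \ref{lem:compare} applies with $k=n-1$ and $y_j=\tilde t\tilde z\,\eta_j(\tilde z)-tz\,\eta_j(z)>0$, and gives $\delta_j>0$, as required.

Start the coupled pair at $(n-1+J,n+J)$. Since $n\ge s$, its first $J+1$ jumps occur at rate $s\mu$. The time $T$ of the last of these is therefore exponential with rate $\gamma=s\mu/z$. At time $T$, independently of $T$, the pair moves to $(n-2,n-1)$ with probability $\min(n-1,s)/s>0$, and otherwise it merges. For $y>0$, let $\xi(y)>0$ be the probability that it is at $(j,j+1)$ at time $T+y$. This function does not depend on $z$. Put
\[
g(v)=E[\xi(A-v);\,A>v].
\]
Conditioning on $T$, and using $\beta=E[e^{-\gamma A}]=P(A\le T)$, we obtain
\begin{equation}\label{eqn:eta}
\eta_j(z)=\frac{\int_0^\infty e^{-\gamma v}g(v)\,dv}{\int_0^\infty e^{-\gamma v}F(v)\,dv}.
\end{equation}

Let $v_0=\inf\{v:F(v)>0\}$. On $(v_0,\infty)$, the concave function $\log F$ is locally absolutely continuous, and its right derivative $\varphi$ is non-negative and non-increasing. For $v>v_0$,
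\[
\frac{g(v)}{F(v)}=\int_0^\infty\xi(y)\,\varphi(v+y)\,\frac{F(v+y)}{F(v)}\,dy.
\]
Both factors involving $v$ are non-increasing in $v$, so $g/F$ is non-increasing on $(v_0,\infty)$. Since $F=0$ below $v_0$, it follows that
\[
H(v,w)\equiv g(v)F(w)-g(w)F(v)\ge0\qquad\text{for almost all }0<v<w.
\]
Moreover, $H>0$ on a set of positive measure, because $g(v)>0$ for small $v$, while $g(w)\to0$ and $F(w)\to1$ as $w\to\infty$.

Let $\tilde z<z$, so that $\tilde\gamma>\gamma$. By \eqref{eqn:eta}, the difference $\eta_j(\tilde z)-\eta_j(z)$ has the sign of
\[
\iint_{0<v<w}H(v,w)\left(e^{-\tilde\gamma v-\gamma w}-e^{-\gamma v-\tilde\gamma w}\right)dv\,dw.
\]
The bracket is positive for $v<w$, so the integral is positive.
\end{proof}

\section{Proofs for Section \ref{sec:SW}}
Costs are linear throughout this appendix, and we choose the unit of money so that $\Delta=1$.

\subsection{Proof of Theorem \ref{thm:shift}}\label{app:shift}
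\begin{proof}
Let $R=c_{n-1}+\theta$ with $0<\theta\le1$, and use tildes for the reward $R+1$, whose threshold is $n+1$. For both rewards, $\ell(z)=z-\theta$.

We first compare the two candidates. Run the two systems from empty, with $P_B=0$, the same $z$ and common arrivals. Whenever the second holds exactly one customer more than the first, an arrival can be given the same decision in both, and each departure from the first can be matched with one from the second. So the second never holds more than one extra customer, and $\tilde t(z)\le t(z)$. Hence $\tilde L(z)\le L(z)$ for all $z$, and $\tilde z^*\ge z^*$. We claim that
\begin{equation}\label{eqn:shiftcomp}
\tilde L(\tilde z^*)\le L(z^*)\qquad\text{and}\qquad\tilde t(\tilde z^*)\le t(z^*).
\end{equation}
This has just been shown if $\tilde z^*=z^*$. If $\tilde z^*>z^*$, the second candidate has blind joiners and the first has inspectors, so $\tilde L(\tilde z^*)\le C_I\le L(z^*)$. The second inequality in \eqref{eqn:shiftcomp} then follows from \eqref{eqn:L}.

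Next, consider the rule with threshold $n$ and $P_B=0$. By \eqref{eqn:tail}, $\pi_{n-1}=P(Y\ge n)-t=t(1/\beta-1)$. For $s\le j\le n-1$, the stationary equations read
\[
\pi_j=\sum_{i=j}^{n-1}\pi_{i-1}b_{i-j}+\frac t\beta\,E[b_{n+J-j}].
\]
Since $b_0>0$, these determine $\pi_{n-2}/t,\ldots,\pi_{s-1}/t$ in turn. They involve the states only through their distances from $n$. Therefore, for $1\le k\le n-s+1$, the ratio
\[
\psi_k(z)\equiv P(Q\ge n-k)/t
\]
depends only on $k$, $z$ and the sequence $(b_i)$. We may thus evaluate it in the queue with one server of rate $s\mu$ and threshold $k$. There it equals $1/P(Q\ge k)$, so $\psi_k$ is non-increasing by Corollary \ref{cor:mono}.

Put $\Psi=\theta+\sum_{k=1}^{n-s}\psi_k$, a positive non-increasing function. Since $G=R-E[\min(c_Q,R)]$, we have
\begin{align*}
G(z^*)&=R-c_0-t(z^*)\Psi(z^*),\\
\tilde G(\tilde z^*)&=R+1-c_0-P(\tilde Q\ge s)-\tilde t(\tilde z^*)\Psi(\tilde z^*).
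\end{align*}
By \eqref{eqn:shiftcomp} and $\tilde z^*\ge z^*$, we obtain $\tilde G(\tilde z^*)-G(z^*)\ge P(\tilde Q<s)$. The theorem now follows from \eqref{eqn:V} and the first inequality in \eqref{eqn:shiftcomp}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:poisson} and Corollary \ref{cor:half}}\label{app:poisson}
With Poisson arrivals, the queue is a birth-and-death process and arrivals see its stationary law. For threshold $n$ and $P_B=0$, detailed balance gives $P(Q<n)=S_n\pi_n$ and $t=z\pi_n$, and the law of $Q$ given $Q<n$ does not depend on $z$. Put
\[
l=L(1)=\frac{c_n-R}{1+S_n},\qquad x=\frac{z-1}{1+S_n}.
\]
Since $t=z/(z+S_n)$ and $\ell(z)=c_n-R+z-1$, we obtain
\begin{equation}\label{eqn:GLx}
G=\frac{W_0(R)}{1+x},\qquad L=(l+x)\left(1+\frac{S_nx}{1+x}\right).
\end{equation}

We have $S_{n+1}=(1+S_n)/\rho$. The sequence $S_n$ is strictly increasing, since raising $n$ adds a term to its defining sum and lowers none of the others. Write $w_n=W_0(c_n)$. On band $n$,
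\begin{equation}\label{eqn:W0}
W_0(R)=w_n-lS_n.
\end{equation}
Conditional on $Q\le n$, the observable queue with threshold $n+1$ has the same law as that with threshold $n$. Hence
\begin{equation}\label{eqn:w}
w_s=\frac{S_s}{1+S_s},\qquad w_{n+1}=\frac{S_{n+1}(1+w_n)}{1+S_{n+1}}.
\end{equation}
By induction $w_n<S_n$, and so
\begin{equation}\label{eqn:winc}
w_{n+1}-w_n=\frac{S_{n+1}-w_n}{1+S_{n+1}}>\frac{S_{n+1}-S_n}{1+S_{n+1}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
As $C_I\downarrow0$, we have $z^*\to1$ and $W(R,C_I)\to W_0(R)$. This proves the forward implication.

Conversely, suppose that $W_0(\tilde R)\ge W_0(R)$ and fix $C_I$. We show that $\tilde V\ge V$, with strict inequality if $W_0(\tilde R)>W_0(R)$. By Theorem \ref{thm:band}, we may assume that the bands satisfy $n<\tilde n$.

\emph{Case 1: $\tilde l\ge l$.} If the candidate at $R$ has $P_J=1$, then so does that at $\tilde R$, because $L(\bar z)$ is decreasing in the reward. In that case $\tilde V-V=\tilde R-R>0$.

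Otherwise $L(z^*)\ge C_I$. Let $x$ and $\tilde x$ correspond to the two candidates. The expression for $L$ in \eqref{eqn:GLx} is strictly increasing in $x$ and non-decreasing in $l$ and $S_n$. If $\tilde x>x$, the second candidate would thus have blind joiners and a loss greater than $C_I$, which is impossible. Hence $\tilde x\le x$, and
\[
\tilde V\ge\frac{W_0(\tilde R)}{1+\tilde x}-C_I\ge\frac{W_0(R)}{1+x}-C_I=V.
\]
The second inequality is strict if $W_0(\tilde R)>W_0(R)$.

\emph{Case 2: $\tilde l<l$.} Let $R'=c_n-\tilde l(1+S_n)$, which lies in $(R,c_n]$. Since $\tilde l<1/(1+S_{\tilde n})$, summing \eqref{eqn:winc} gives $w_{\tilde n}-w_n>\tilde l(S_{\tilde n}-S_n)$. By \eqref{eqn:W0}, this says that $W_0(\tilde R)>W_0(R')$. Case 1 applies to the pair $R'$ and $\tilde R$. Together with Theorem \ref{thm:band}, it gives $V(\tilde R,C_I)>V(R',C_I)>V(R,C_I)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
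By Theorem \ref{thm:poisson}, it is enough to study $W_0$.

(i) Let $R=c_n-d_1$ lie in band $n$ and $\tilde R=c_n+d_2$ in band $n+1$, so that $d_1\ge0$ and $d_2>0$. By \eqref{eqn:W0} and \eqref{eqn:w},
\[
W_0(\tilde R)-W_0(R)=\frac{S_n}{1+S_n}(d_1+d_2-D_n)+d_2\left(\frac{S_{n+1}}{1+S_{n+1}}-\frac{S_n}{1+S_n}\right).
\]
This is positive if $d_1+d_2\ge D_n$. It is negative if $d_1+d_2=d<D_n$ and $d_2$ is small enough. Such a choice keeps $R$ in band $n$, because $w_n<S_n$ implies $D_n<1$.

(ii) If $\rho\le1$, then $S_s\ge1$ and $S_{n+1}\ge1+S_n$. Induction in \eqref{eqn:w} gives $w_n\le S_n/2$, so
\[
D_n\le\frac{1+S_n}{2(2+S_n)}<\frac12.
\]
Any increase of at least $1/2$ can be split into steps with sizes in $[1/2,1]$. Each step crosses at most one threshold, and so strictly increases $V$, by (i) or Theorem \ref{thm:band}.

For $s=1$ and $\rho=1$, we have $S_n=n$ and $w_n=n/2$, so $D_n=(n+1)/(2n+4)$, which tends to $1/2$. For fixed $n$, $D_n$ is continuous in $\rho$. It therefore takes values arbitrarily close to $1/2$ with $\rho<1$, and (i) shows that the constant cannot be reduced.

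(iii) If $\rho>1$, then $S_n\to1/(\rho-1)$. The sequence $w_n$ is increasing and bounded, and so has a limit $w$. By \eqref{eqn:W0}, $W_0(c_m-1/2)\to w-1/(2\rho)$ as $m\to\infty$. Fix $n$ with $w_n>w-1/(2\rho)$. For every large $m$, raising the reward from $c_n$ to $c_m-1/2$ lowers $W_0$.
\end{proof}
\end{appendices}

\end{document}
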